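# Undecidability of Stochastic Linear Programs with Spectral Risk Constraints, Dominance Constraints, or Two Decision Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding approximations enclose the optimal value of a strictly feasible convex stochastic program between computable bounds whose gap tends to zero. This article shows that, without strict feasibility, no algorithm can do so for three elementary classes of stochastic linear programs with rational data, bounded continuous decisions, and uniformly distributed right-hand sides. The first two classes consist of two-stage programs with a single random parameter. They are subject either to one constraint on a sum of mean-Gini risk measures or to finitely many second-order dominance constraints. The third class has two random parameters, each observed by a different decision maker, three scalar recourse decisions, and one integrated chance constraint. In each class, the first-stage feasible sets are exactly the subsets of the unit cube cut out by a recursively enumerable family of rational half-spaces. Hence feasibility is undecidable, and the optimal values are exactly the lower semicomputable real numbers. If the risk or the expected shortfall is minimized instead of constrained, then recourse is complete, and yet optimal first-stage decisions cannot be approximated. This last result also holds for Gaussian data. The negative results do not cover programs with nested information whose only constraints are finitely many expected value constraints.

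**Key words.** stochastic programming, bounds, undecidability, integrated chance constraints, spectral risk measures, stochastic dominance, team decision problems

## 1 Introduction

A stochastic program with continuously distributed data is an optimization problem over a function space, and it is normally solved by discretization. Bounding approximations [11, 16, 18] are the discretization methods that certify their own accuracy. They produce two finite problems whose optimal values enclose the true one, and they are refined until the gap is acceptable.

Kuhn [16] proved that the gap tends to zero for a class of convex multistage programs with expected value constraints. This class includes models with integrated chance constraints (ICC) [15] and conditional value-at-risk (CVaR) constraints [23]. His proof requires strict feasibility, but it avoids dynamic programming. Its main device is to transfer policies between models by conditional expectations.

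This device applies more widely. It does not need a single decision maker who remembers all observations, so it covers the linear team problems of Radner [22] when observations are independent. It also respects constraints that involve a continuum of risk levels. Spectral risk measures [1], which average CVaR over its levels, are of this kind. So are second-order dominance constraints [7, 8], which impose an ICC at every threshold. All of these models are convex. When the data are linear, their discretizations are linear programs, and linear programs can be solved without any constraint qualification. One may therefore suspect that strict feasibility is only a convenience and that a better scheme would do without it.

The main goal of this article is to prove that no such scheme exists. We consider stochastic linear programs with rational coefficients, fixed matrices, bounded decisions, and uniformly distributed right-hand sides, in any of the following three classes.

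- Two-stage programs with one random parameter and one constraint on a sum of mean-Gini risk measures [25].
- Two-stage programs with one random parameter and finitely many dominance constraints.
- Programs with two decision makers who observe one random parameter each, three scalar recourse decisions in total, and one ICC.

We determine exactly which first-stage feasible sets occur. In each class, they are the subsets of the unit cube that are defined by a list of rational linear inequalities printed by some computer program, which may run forever. It follows that a feasible program can have a noncomputable optimal value. It also follows that no algorithm distinguishes optimal value 0 from optimal value 1, even if only constant terms vary between instances. Lower bounds always converge, so it is the upper bounds that are missing.

The difficulty is not confined to programs that lack a strictly feasible policy. If the risk constraint or the ICC is moved into the objective, only simple bounds on the decisions remain. We show that an optimal first-stage decision in $[0,1]$ then cannot be located with error less than $1/2$. One construction works for all integrable distributions with a density that is positive on a fixed box, including nondegenerate Gaussian ones. It also works for all spectral risk measures with a bounded, strictly increasing spectrum.

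The known negative results on stochastic linear programs concern running time. Two-stage programs are #P-hard when the dimension grows [10, 12]; see also [4]. Nonconvex team problems are NP-hard [20]. Undecidability and noncomputability are known for optimization problems with unbounded integer variables [14, 21], with an infinite horizon [17], or with real input that is accessible only approximately [2]. We know of no earlier result of this type for convex stochastic programs with a finite horizon and finitely many rational data.

Our proofs borrow two tools. The first is the Davis–Putnam–Robinson–Matiyasevich theorem [19]. The second is the representation of matrix products by solutions of refinement equations [5, 6]. Related undecidability results for matrix products and self-similar sets appear in [3, 9], and the form of our characterization follows a precedent from symbolic dynamics [13]. The new step is to make convex risk constraints force a policy to solve a refinement equation.

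The article is organized as follows. Section 2 describes the problem classes, and Section 3 establishes what discretization can achieve for them. Section 4 encodes convex sets in refinement equations. Section 5 realizes these equations by stochastic programs and proves the main theorem, whose algorithmic consequences are derived in Section 6. Section 7 gives a small example, and Section 8 concludes.

## 2 Problem Formulation

Let $\xi=(\xi_1,\dots,\xi_N)$ be uniformly distributed on a box with rational vertices. A first-stage decision $w\in[0,1]^d$ is taken before anything is observed. For $i=1,\dots,n$, the recourse decision $x_i$ is a measurable function of $\xi_{S_i}=(\xi_j)_{j\in S_i}$ with values in $[-1,1]$. The index sets $S_i$ are given and need not be nested.

A function is called *polyhedral* if it is the maximum of finitely many affine functions with rational coefficients. A polyhedral function of $(w,x,\xi)$ is thus the optimal value of a linear recourse problem with fixed matrices. We study problems of the form

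$$\text{minimize}\quad \mathrm E\,c(w,x,\xi)\tag{$\mathcal P$}$$

subject to finitely many constraints of the following kinds:

$$\mathrm E\big(f(w,x,\xi)\mid \xi_R\big)\le 0\quad\text{a.s.},\tag{2.1}$$

$$\textstyle\sum_r\rho\big(g_r(w,x,\xi)\big)\le q,\tag{2.2}$$

$$\mathrm E\big(g(w,x,\xi)-\theta\big)_+\le \mathrm E(Y-\theta)_+\quad\text{for all }\theta\in\mathbb R.\tag{2.3}$$

The functions $c,f,g_r,g$ are polyhedral, the sum in (2.2) is finite, and $q$ is rational. Constraint (2.1) is an ordinary expected value constraint if $R=\emptyset$ and an almost sure constraint if $R=\{1,\dots,N\}$. In the dominance constraint (2.3), the law of the benchmark $Y$ is a finite mixture of point masses and uniform distributions, all with rational parameters.

A spectral risk measure has the form $\rho_\sigma(Z)=\int_0^1\sigma(u)Q_Z(u)\,du$, where $Q_Z$ is the quantile function of $Z$. We call $\sigma$ a *strict spectrum* if it is nonnegative, bounded, and strictly increasing, with integral one. In (2.2) we take $\sigma(u)=2u$, which gives the mean-Gini risk measure

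$$\rho(Z)=\mathrm E\max\{Z,Z'\}=\mathrm EZ+\tfrac12\mathrm E|Z-Z'|.$$

Here $Z'$ is an independent copy of $Z$.

Problem $\mathcal P$ is specified by finitely many rational numbers. Its *first-stage feasible set* $K(\mathcal P)$ consists of all $w$ for which some $(w,x)$ is feasible. Let $\mathcal P(\varepsilon)$ be the problem obtained by adding $\varepsilon$ to all constraint functions $f,g_r,g$. We call $\mathcal P$ *strictly feasible* if $\mathcal P(\varepsilon)$ is feasible for some $\varepsilon>0$.

**Definition 2.1 (Elementary Classes).** Let the objective of $\mathcal P$ be an affine function of $w$. We distinguish three classes.

- **(T)** $N=2$ and $n=3$. The decisions $x_1,x_2$ depend only on $\xi_1$, and $x_3$ depends only on $\xi_2$. The only constraint is an ICC, that is, $\mathrm Ef\le q$ with $f\ge0$.
- **(S)** $N=1$, all recourse decisions depend on $\xi$, and there is a single constraint, which has the form (2.2).
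- **(D)** $N=1$, all recourse decisions depend on $\xi$, and all constraints have the form (2.3).

**Definition 2.2 (Enumerable Sets).** A set $K\subset[0,1]^d$ is *enumerable* if some algorithm prints a finite or infinite list of rational linear inequalities whose solution set in $[0,1]^d$ is $K$. A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals.

Enumerable sets are convex and compact. A lower semicomputable number need not be computable. A standard example is $\sum_{m\in H}4^{-m}$, where $H\subset\{1,2,\dots\}$ is recursively enumerable but not recursive.

## 3 Discretization

Divide each axis of the box into $J$ equal intervals, and let $\xi^J$ be the midpoint of the cell containing $\xi$. Replacing $\xi$ by $\xi^J$ in $\mathcal P(\varepsilon)$ gives a problem $\mathcal P_J(\varepsilon)$. We write $\mathcal P_J=\mathcal P_J(0)$.

For rational $\varepsilon$, this problem is a rational linear program. Only (2.3) needs a comment. With $M=J^N$ equally likely scenarios, it states that the sum of any $r$ scenario values of $g$ is at most $M\int_{1-r/M}^1Q_Y(u)\,du$, for $r=1,\dots,M$.

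The next theorem adapts the classical bounding arguments [16, 18] to the present setting.

**Theorem 3.1.** *For every problem $\mathcal P$ the following statements hold.*

*(i) We have $\inf\mathcal P_J\le\inf\mathcal P$ and $\inf\mathcal P_J\to\inf\mathcal P$, where the limit may be $+\infty$. The set $K(\mathcal P)$ is enumerable.*

*(ii) If $\mathcal P$ is strictly feasible, one can compute upper bounds that converge to $\inf\mathcal P$.*

*(iii) The same is true if $\mathcal P$ is feasible and has only almost sure constraints.*

*Proof.* Choose a rational $L$ such that replacing $\xi$ by $\xi^J$ changes each polyhedral function in $\mathcal P$ by at most $L/J$. We use two observations.

First, if $(w,x)$ is feasible in $\mathcal P(\varepsilon)$, then $(w,\mathrm E(x\mid\xi^J))$ is feasible in $\mathcal P_J(\varepsilon)$ and costs no more. Independence of the components of $\xi$ preserves the information restrictions. The constraints and the cost are handled by the conditional Jensen inequality, since $\rho(Z)$ and $\mathrm E(Z-\theta)_+$ are monotone in $Z$ and do not increase when $Z$ is replaced by a conditional expectation.

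Second, a feasible policy of $\mathcal P_J(\varepsilon)$, viewed as a function of $\xi$, is feasible in $\mathcal P(\varepsilon-L/J)$. Its cost changes by at most $L/J$.

These observations give

$$\inf\mathcal P(-L/J)-L/J\le\inf\mathcal P_J\le\inf\mathcal P.$$

The feasible sets of the problems $\mathcal P(-L/J)$ are convex, closed, and bounded in $\mathbb R^d\times\mathcal L^2$. They are therefore weakly compact, and they decrease to the feasible set of $\mathcal P$. The objective is weakly lower semicontinuous. Hence $\inf\mathcal P(-L/J)\to\inf\mathcal P$, and $\mathcal P$ is solvable if it is feasible.

The same argument with $w$ fixed shows that $K(\mathcal P)=\bigcap_JK(\mathcal P_J)$. Each $K(\mathcal P_J)$ is a rational polytope that can be computed by Fourier–Motzkin elimination. This proves (i).

For (ii), the two observations give

$$\inf\mathcal P\le\inf\mathcal P_J(L/J)+L/J\le\inf\mathcal P(L/J)+L/J.$$

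The function $\varepsilon\mapsto\inf\mathcal P(\varepsilon)$ is convex, nondecreasing, and finite at some $\varepsilon>0$. The right-hand side thus converges to $\inf\mathcal P$.

For (iii), use as nodes on each axis the $J$ midpoints and the two endpoints. Round the components of $\xi$ independently and without bias to adjacent nodes, and call the result $\xi^u$. Any feasible policy $x^u$ of the linear program with data $\xi^u$ yields the policy $\mathrm E(x^u\mid\xi)$. By Jensen's inequality, this policy is feasible in $\mathcal P$ and costs no more.

Conversely, let $(w,x)$ solve $\mathcal P$. Assign to each midpoint its interval and to each endpoint the adjacent interval of length $\delta$. Average $x$ over all products of these intervals, and let $\delta\to0$ along a subsequence for which the averages converge. The limit is feasible in the linear program with data $\xi^u$. On each axis, all but four nodes are midpoints of probability $1/J$. The cost of the limit is therefore at most $\inf\mathcal P+O(1/J)$. ∎

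For ordinary two-stage programs, much more is true.

**Proposition 3.2.** *Assume that every recourse decision depends on all of $\xi$ and that all constraints have the form (2.1) with $R=\emptyset$ or $R=\{1,\dots,N\}$. Then $K(\mathcal P)$ is semialgebraic, and a description with rational coefficients can be computed. In particular, feasibility is decidable.*

*Proof.* Collect the integrands with $R=\emptyset$ in a vector $f$. Let $Z(w,\xi)$ be the set of all $z$ with $z\ge f(w,x,\xi)$ for some $x\in[-1,1]^n$ that satisfies the almost sure constraints. Eliminating $x$ gives $Z(w,\xi)=\{z:Cz\ge e(w,\xi)\}$, with $C$ fixed and $e$ affine.

Feasibility requires $Z(w,\xi)$ to be nonempty at every vertex of the box, which is a polyhedral condition on $w$. Under this condition, the attainable vectors $\mathrm Ef$ form a nonempty convex compact set. By separation and measurable selection, $w$ is then feasible if and only if

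$$\mathrm E\min\{y\cdot z:z\in Z(w,\xi)\}\le0\quad\text{for all }y\ge0.$$

Since $C$ is fixed, the orthant splits into finitely many rational cones, independent of $(w,\xi)$, on which the minimum is linear in $y$. It suffices to test their extreme rays. For each such $y$, the integrand is piecewise affine in $(w,\xi)$. Its integral is piecewise polynomial in $w$, because the regions of integration are polytopes whose vertices are piecewise affine in $w$. Tarski's decision procedure completes the proof. ∎

Each elementary class is one step away from this tame case. Proposition 3.2 applies to class (T) if the decision makers share their observations. It applies to class (D) if only finitely many rational thresholds are imposed. It applies to class (S), with auxiliary first-stage variables [23], if $\rho$ is replaced by a finite rational mixture of CVaRs.

## 4 Reformulation as a Refinement System

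Throughout this section and the next, $K\subset[0,1]^d$ is a fixed enumerable set and $w\in[0,1]^d$. Every object constructed below can be computed from an algorithm that lists the inequalities of $K$. We write $\mathbb N=\{0,1,2,\dots\}$.

The Davis–Putnam–Robinson–Matiyasevich theorem [19] states the following. From an algorithm that enumerates a set $A\subset\mathbb N^r$, one can compute a polynomial $P$ with integer coefficients such that $a\in A$ if and only if $P(a,m)=0$ for some vector $m$ of nonnegative integers.

**Lemma 4.1.** *There are integer polynomials $p_0,\dots,p_d$ in some number $k$ of variables such that, with $p_w:=p_0+\sum_iw_ip_i$,*

$$w\in K\iff p_w(\nu)\ge0\ \text{ for all }\nu\in\mathbb N^k.$$

*Proof.* After clearing denominators, write the listed inequalities as $(a^+-a^-)\cdot w\le b^+-b^-$ with $a^\pm\in\mathbb N^d$ and $b^\pm\in\mathbb N$. Let $P$ represent the set of these tuples. For $\nu=(a^+,a^-,b^+,b^-,m)$ put

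$$p_w(\nu)=b^+-b^--(a^+-a^-)\cdot w+\Big(b^-+\sum_ia_i^+\Big)P(\nu)^2.$$

If $P(\nu)\ne0$, then $P(\nu)^2\ge1$, and $p_w(\nu)\ge0$ holds throughout the cube. The zeros of $P$ contribute exactly the listed inequalities. ∎

Identify the polynomials of degree at most $\max_i\deg p_i$ with their coefficient vectors in $\mathbb R^D$, with the constant term as the first coordinate. Let $T_j$ be the matrix of the shift $p\mapsto p(\cdot+e_j)$, for $j=1,\dots,k$. Put $B=2k+3$ and

$$\varphi_j(s)=\frac{s+2j+1}{B}\quad(j=0,\dots,k),\qquad s_0=\varphi_0(1/2).$$

The intervals $\varphi_j([0,1])$ are pairwise disjoint and lie in $[1/B,1-1/B]$. Choose a rational $\lambda>0$ such that the matrices $A_j=\lambda T_j$ have Euclidean operator norm at most $1/(2B^3)$.

For a scale parameter $\kappa>0$, consider the following system for an $\mathbb R^D$-valued function $F$:

$$F(s_0)=\kappa p_w,\qquad F(\varphi_j(s))=A_jF(s)\quad(j=1,\dots,k),\qquad F_1(s)\ge0.\tag{4.1}$$

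**Lemma 4.2.** *(i) Let $O\subset[0,1]$ contain $s_0$ and be mapped into itself by $\varphi_1,\dots,\varphi_k$. If some function $F$ satisfies (4.1) for all $s\in O$, then $w\in K$.*

*(ii) If $w\in K$, there is $F\in C^3(\mathbb R;\mathbb R^D)$ that satisfies (4.1) for all $s\in[0,1]$, vanishes outside $[1/B,1-1/B]$, and has $F'(s_0)=0$. The norms of $F$ and of its first three derivatives are at most $C\kappa$, where $C$ is computable and independent of $w$ and $\kappa$.*

*Proof.* For a word $\omega=j_1\cdots j_m$ over $\{1,\dots,k\}$, possibly empty, write $\varphi_\omega=\varphi_{j_1}\circ\dots\circ\varphi_{j_m}$ and $A_\omega=A_{j_1}\cdots A_{j_m}$. Let $\nu(\omega)\in\mathbb N^k$ count the occurrences of each letter. Then

$$(A_\omega p_w)_1=\lambda^m\,p_w(\nu(\omega)).\tag{4.2}$$

In case (i), induction gives $F(\varphi_\omega(s_0))=\kappa A_\omega p_w$. Every vector in $\mathbb N^k$ has the form $\nu(\omega)$. Hence (4.2) and Lemma 4.1 imply $w\in K$.

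For (ii), let $\beta(s)=(4s(1-s))^4$ on $[0,1]$ and $\beta(s)=0$ elsewhere. This is a nonnegative $C^3$ function with $\beta(1/2)=1$ and $\beta'(1/2)=0$. Define

$$F(s)=\kappa\sum_\omega\beta\big((\varphi_\omega\circ\varphi_0)^{-1}(s)\big)\,A_\omega p_w .$$

The summands have pairwise disjoint supports. For a word of length $m$, the derivatives of order at most three are bounded by a constant multiple of

$$\kappa\,B^{3(m+1)}(2B^3)^{-m}=\kappa B^3\,2^{-m}.$$

The series, grouped by word length, therefore converges in $C^3$ and obeys the stated bound.

Near $s_0$ only the empty word contributes. On $\varphi_j([0,1])$ only words beginning with $j$ contribute. This gives the equations in (4.1) and $F'(s_0)=0$. Finally, $F_1\ge0$ follows from (4.2) and Lemma 4.1. ∎

## 5 Universality

The main theorem rests on three lemmas, one for each elementary class. Each lemma provides a way to compare the values of a policy in two different scenarios. The first uses the independent observations of two decision makers. The second uses the equality case of the rearrangement inequality. The third compares integrals of the policy over the two tails of the distribution. In each case, $\kappa$ is a sufficiently small positive rational, which can be computed from $C$ and the matrices $A_j$.

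**Lemma 5.1.** *There are polyhedral functions $f(w,x_1,x_2,x_3,s,t)$ and $f_0(s,t)$ with $f\ge f_0\ge0$ that have the following properties.*

*(i) If $w\in K$, there are continuous functions $x_1,x_2,x_3:\mathbb R\to[-1,1]$ with*

$$f\big(w,x_1(s),x_2(s),x_3(t),s,t\big)=f_0(s,t)\tag{5.1}$$

*for all $(s,t)\in\mathbb R^2$.*

*(ii) If bounded measurable functions satisfy (5.1) for almost all $(s,t)\in[0,1]^2$, then $w\in K$.*

*Proof.* Introduce the partial sums in each row of $A_jF$ as additional unknowns, and write every equation as two inequalities. System (4.1) becomes a system for scalar functions $h_1,\dots,h_M$ on $[0,1]$, with $h_i=F_i$ for $i\le D$. It consists of the conditions $h_i(s_0)=\kappa(p_w)_i$ for $i\le D$ and of finitely many inequalities

$$\gamma_1h_a(u)+\gamma_2h_b(u)+\gamma_3h_c(\psi(u))\le0\quad\text{for all }u\in[0,1].\tag{5.2}$$

Here $\psi\in\{\mathrm{id},\varphi_1,\dots,\varphi_k\}$, and the coefficients are rational and independent of $\kappa$.

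Choose increasing rational affine maps $\tau_1,\dots,\tau_M:[0,1]\to(0,1)$ with disjoint images. The decision $x_3$ will store all unknowns through $x_3(\tau_a(u))=h_a(u)$. Choose a second family of such maps $\iota_r$, with one map for each inequality (5.2). For the $r$-th inequality, impose the following conditions, where $u$ ranges over $[0,1]$:

$$\begin{aligned}
x_1(s)&=x_3(t)&&\text{at }(s,t)=(\iota_r(u),\tau_a(u)),\\
x_2(s)&=x_3(t)&&\text{at }(s,t)=(\iota_r(u),\tau_b(u)),\\
\gamma_1x_1(s)+\gamma_2x_2(s)+\gamma_3x_3(t)&\le0&&\text{at }(s,t)=(\iota_r(u),\tau_c(\psi(u))).
\end{aligned}$$

In addition, impose $x_3(t)=\kappa(p_w)_i$ at $(s,t)=(1/2,\tau_i(s_0))$ for $i\le D$. If three functions satisfy all these conditions, then the functions $h_a=x_3\circ\tau_a$ solve the scalar system.

After splitting the equations, each condition has the form $\ell(w,x_1(s),x_2(s),x_3(t))\le0$ for $(s,t)\in\Sigma$. Here $\ell$ is a rational affine function, and $\Sigma\subset(0,1)^2$ is a rational segment or point. The distance $d_\Sigma$ to $\Sigma$ in the maximum norm is polyhedral. Summing over all conditions, set

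$$f=\sum\max\{\ell,d_\Sigma\},\qquad f_0=\sum d_\Sigma.$$

Then $f\ge f_0$, with equality exactly when $\ell\le d_\Sigma$ for every condition.

For (i), take $F$ from Lemma 4.2(ii) and form the functions $h_a$. Put $x_3\circ\tau_a=h_a$ for every $a$. For the $r$-th inequality, put $x_1\circ\iota_r=h_a$ and $x_2\circ\iota_r=h_b$. Extend all three decisions by zero.

Since the $h_a$ vanish at $0$ and $1$, the decisions have supremum norms and Lipschitz constants of order $\kappa$. For small $\kappa$ they take values in $[-1,1]$, and each $\ell(w,x_1(s),x_2(s),x_3(t))$ is 1-Lipschitz in $(s,t)$ for the maximum norm. It is nonpositive on $\Sigma$, and hence at most $d_\Sigma$ everywhere.

For (ii), let $x_i^\delta(s)$ be the average of $x_i$ over $[s-\delta,s+\delta]$. Average the inequality $\ell\le d_\Sigma$ over the square of half-width $\delta$ centred at a point $(s,t)\in\Sigma$. For small $\delta$ this gives

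$$\ell\big(w,x_1^\delta(s),x_2^\delta(s),x_3^\delta(t)\big)\le\delta.$$

Let $\delta=1/m\to0$ along a fixed free ultrafilter. The pointwise limits satisfy every condition at every point of its set $\Sigma$. They yield a solution of (4.1), and Lemma 4.2(i) gives $w\in K$. ∎

The second lemma uses the rearrangement inequality. If $\sigma$ is a strict spectrum, $U$ is uniform on $(0,1)$, and $Z$ is integrable, then

$$\mathrm E\big(\sigma(U)Z\big)\le\rho_\sigma(Z),\tag{5.3}$$

with equality if and only if $Z$ is almost surely a nondecreasing function of $U$. To see this, integrate $\mathrm E(Z1_{\{U>u\}})\le\int_u^1Q_Z$ against $d\sigma(u)$. Equality in (5.3) forces equality for every $u$, so that $\mathrm E(Z\mid U)=Q_Z(U)$. A conditional expectation of $Z$ that has the same law as $Z$ equals $Z$.

We also use that $\rho_\sigma$ is strictly monotone. If $Z\ge Z_0$ and $\rho_\sigma(Z)=\rho_\sigma(Z_0)$, then $Z=Z_0$ almost surely, because $\sigma>0$ on $(0,1)$.

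**Lemma 5.2.** *There are finitely many polyhedral functions $g_r(w,x,\xi)$, with $x\in\mathbb R^D$ and $\xi\in\mathbb R$, that have the following property. Let $\sigma$ be a strict spectrum, and let $\xi$ be integrable with a density that is positive on $[-1,1]$. Then there is a number $q$ such that*

$$\textstyle\sum_r\rho_\sigma\big(g_r(w,x(\xi),\xi)\big)\ge q$$

*for all $w$ and all measurable $x:\mathbb R\to[-1,1]^D$. Equality holds for some $x$ if and only if $w\in K$. If $\xi$ is uniform on $[-1,1]$ and $\sigma(u)=2u$, then $q$ is a computable rational.*

*Proof.* Consider the triples $(a,b,\psi)$ given by $(e_i,e_i,\mathrm{id})$ and $(e_i,A_j^{\top}e_i,\varphi_j)$, for $1\le i\le D$ and $1\le j\le k$. For each triple put

$$\xi'=\psi^{-1}(-\xi),\qquad\zeta=\max\{\xi',\xi\},\qquad\mu(y)=\max\{y/2,\,2y-1\},$$

$$g_\pm=\max\{\xi'\pm a\cdot x,\ \ \xi\pm b\cdot x,\ \ \mu(\zeta)\}.$$

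The family $(g_r)$ consists of all these functions together with

$$\max\{\|x-\kappa p_w\|_\infty,\ |\xi-s_0|\}\qquad\text{and}\qquad\max\{-x_1,0\}.\tag{5.4}$$

Let $\chi(y)=\max\{y,\mu(y)\}$. At $x=0$, both $g_+$ and $g_-$ equal $\chi(\zeta)$. Convexity therefore gives $g_++g_-\ge2\chi(\zeta)$. The variable $\zeta$ has a density, so its distribution function evaluated at $\zeta$ is a uniform variable $U$. By (5.3),

$$\rho_\sigma(g_+)+\rho_\sigma(g_-)\ \ge\ \mathrm E\big(\sigma(U)(g_++g_-)\big)\ \ge\ 2\rho_\sigma(\chi(\zeta)).\tag{5.5}$$

The asserted lower bound thus holds with

$$q=\rho_\sigma(|\xi-s_0|)+2\sum_{(a,b,\psi)}\rho_\sigma(\chi(\zeta)).$$

In the uniform mean-Gini case, this is a sum of averages of polyhedral functions over a square, and hence a computable rational.

*Equality implies $w\in K$.* Equality in (5.5) means that $g_++g_-=2\chi(\zeta)$ and that $g_\pm=k_\pm(\zeta)$ almost surely, with $k_\pm$ nondecreasing. For $\theta\in(0,1)$, the two scenarios $\xi=\theta$ and $\xi=-\psi(\theta)$ both have $\zeta=\chi(\zeta)=\theta$. In the first scenario $g_\pm\ge\theta\pm b\cdot x$, and in the second $g_\pm\ge\theta\pm a\cdot x$. Since $g_++g_-=2\theta$, these bounds are tight. Consequently,

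$$a\cdot x(-\psi(\theta))=b\cdot x(\theta)=k_+(\theta)-\theta=\theta-k_-(\theta)\quad\text{for almost all }\theta\in(0,1).$$

The last two expressions show that this function has a 1-Lipschitz version.

The triples with $\psi=\mathrm{id}$ now give a continuous function $F$ on $(0,1)$ with $x(\theta)=x(-\theta)=F(\theta)$ almost everywhere. The other triples give $F\circ\varphi_j=A_jF$. Strict monotonicity of $\rho_\sigma$, applied to (5.4), gives $F(s_0)=\kappa p_w$ and $F_1\ge0$. Lemma 4.2(i) with $O=(0,1)$ yields $w\in K$.

*If $w\in K$, equality is attained.* Take $F$ from Lemma 4.2(ii) and let $x(\xi)=F(|\xi|)$. For small $\kappa$ this policy takes values in $[-1,1]^D$, and the functions (5.4) equal $|\xi-s_0|$ and $0$.

Fix a triple. On $[0,1]$ define $h(\theta)=a\cdot F(\psi(\theta))=b\cdot F(\theta)$, and extend $h$ by zero. Regard $a\cdot x$ as a function of $\xi'$ and $b\cdot x$ as a function of $\xi$. Both agree with $h$ on $[0,1]$, and both vanish at $0$ and $1$. For small $\kappa$, both are $\frac12$-Lipschitz.

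Any function $e$ with the last two properties satisfies $y\pm e(y)\ge\mu(y)$ on $[0,1]$ and $y\pm e(y)\le\mu(y)$ elsewhere. Hence

$$g_\pm=\max\{(\chi\pm h)(\xi'),\ (\chi\pm h)(\xi)\}=(\chi\pm h)(\zeta),$$

where we used that $\chi\pm h$ is increasing. Both inequalities in (5.5) are therefore equalities. ∎

With dominance constraints, the comparison of two scenarios carries an error that is quadratic in $F'$. We absorb this error in a slack function. The constraints force the slack to vanish at the countably many points that carry the information.

**Lemma 5.3.** *There is a program of class (D) whose first-stage feasible set is $K$.*

*Proof.* Let $\xi$ be uniform on $[-1,1]$, and let $x$ take values in $[-1,1]^{D+1}$. For $\theta\in[0,1]$ define

$$U(\theta)=\int_\theta^1x(-u)\,du,\qquad V(\theta)=\int_\theta^1x(u)\,du.$$

*Step 1: a basic constraint.* Given rational vectors $a,b$ and $\psi\in\{\mathrm{id},\varphi_1,\dots,\varphi_k\}$, let

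$$g(x,\xi)=\max\{\psi^{-1}(-\xi)+a\cdot x,\ \ \xi+b\cdot x\},$$

$$\Delta(\theta)=2\,\mathrm E\big(g(x,\xi)-\theta\big)_+-2\,\mathrm E\big(g(0,\xi)-\theta\big)_+ .$$

The basic constraint requires $\Delta(\theta)\le0$ for all $\theta\in[0,1]$.

For such $\theta$, the event $\{g(0,\xi)>\theta\}$ is the disjoint union of $\{\xi<-\psi(\theta)\}$ and $\{\xi>\theta\}$. At $x=0$, the first piece of $g$ is active on the first event and the second piece on the second. Integrating only these pieces over these events gives

$$\Delta(\theta)\ge a\cdot U(\psi(\theta))+b\cdot V(\theta).\tag{5.6}$$

For a reverse estimate, let $m$ be a Lipschitz function on $[-1,1]$ with slope at least $1/2$, and let $r\in[0,1]$. Then

$$\int_{-1}^1m_+\le\int_r^1m+m(r)^2,\tag{5.7}$$

because the difference of the integrals is bounded by the area of a triangle with height $|m(r)|$ and base $2|m(r)|$. Suppose that $a\cdot x$ and $b\cdot x$ are $\frac12$-Lipschitz. Bound $(g-\theta)_+$ by the sum of the positive parts of its two pieces, and apply (5.7) to each, reflecting the variable in the first. We obtain

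$$\Delta(\theta)\le a\cdot U(\psi(\theta))+b\cdot V(\theta)+\big(a\cdot x(-\psi(\theta))\big)^2+\big(b\cdot x(\theta)\big)^2.\tag{5.8}$$

*Step 2: the program.* Split $U=(U^F,U^G)$ and $V=(V^F,V^G)$ into their first $D$ components and their last component. Consider, for $\theta\in[0,1]$ and $j=1,\dots,k$, the conditions

$$\begin{aligned}
\|U^F(\varphi_j(\theta))-A_jV^F(\theta)\|_\infty&\le V^G(\theta),&\qquad U^G(\varphi_j(\theta))&\le2V^G(\theta),\\
\|V^F(\theta)-U^F(\theta)\|_\infty&\le U^G(\theta),&V^G(\theta)&\le2U^G(\theta),\\
-V^F_1(\theta)&\le V^G(\theta).
\end{aligned}\tag{5.9}$$

They amount to finitely many inequalities $a\cdot U(\psi(\theta))+b\cdot V(\theta)\le0$. For each of these we impose the corresponding basic constraint. For $b=\pm e_1,\dots,\pm e_{D+1}$ we also impose

$$2\,\mathrm E(\xi+b\cdot x-s_0)_+-2\,\mathrm E(\xi-s_0)_+\le b\cdot(\kappa p_w,0).\tag{5.10}$$

*Step 3: feasibility implies $w\in K$.* By (5.6), a feasible policy satisfies (5.9). The left-hand side of (5.10) is at least $b\cdot V(s_0)$, so $V(s_0)=(\kappa p_w,0)$.

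Let $O=\{\theta\in[0,1]:V^G(\theta)\le0\}$, which contains $s_0$. For $\theta\in O$, the first line of (5.9) gives $U^F(\varphi_j(\theta))=A_jV^F(\theta)$ and $U^G(\varphi_j(\theta))\le0$. The second line, applied at $\varphi_j(\theta)$, then gives $V^F(\varphi_j(\theta))=A_jV^F(\theta)$ and $\varphi_j(\theta)\in O$. The third line gives $V_1^F\ge0$ on $O$. Lemma 4.2(i) applies.

*Step 4: every $w\in K$ is feasible.* Take $F$ from Lemma 4.2(ii) and put

$$G=|F'|^2/\kappa,\qquad H=(F,G),\qquad x(\xi)=-H'(|\xi|).$$

Then $U=V=H$. Both $H'$ and $H''$ are of order $\kappa$. For small $\kappa$, the policy thus respects its bounds and satisfies the Lipschitz conditions used in Step 1.

Differentiating (4.1) gives $F'(\varphi_j(\theta))=BA_jF'(\theta)$, so $G(\varphi_j(\theta))\le G(\theta)$. Therefore every inequality in (5.9) holds with slack at least $G(\theta)$. Moreover,

$$|H'|^2\le|F'|^2+4|F'|^2|F''|^2/\kappa^2\le(1+4C^2)\,\kappa\,G.$$

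The two quadratic terms in (5.8) thus sum to at most $(|a|^2+|b|^2)(1+4C^2)\kappa\,G(\theta)$. For small $\kappa$ this is at most $G(\theta)$, and all basic constraints hold. Finally, $H(s_0)=(\kappa p_w,0)$ and $H'(s_0)=0$, so (5.10) follows from (5.7).

*Step 5: reduction to the form (2.3).* For a basic constraint, choose a rational $M>1$ with $g\le M$ for all admissible $x$ and $\xi$. Obtain $Y$ from $g(0,\xi)$ by raising negative values to $0$ and by rounding values above $1$, at random and without bias, to $1$ or $M$. This is a benchmark of the required type, and $\mathrm E(Y-\theta)_+=\mathrm E(g(0,\xi)-\theta)_+$ for $\theta\in[0,1]$.

For $\theta<0$, constraint (2.3) follows from its instance at $0$, because $Y\ge0$. For $\theta>1$, it follows from its instance at $1$. Indeed, both sides vanish from $M$ onwards, and on $[1,M]$ the left-hand side is convex while the right-hand side is affine. Hence (2.3) is equivalent to the basic constraint.

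Each constraint (5.10) has the form $\mathrm Ef\le0$, with $f$ polyhedral and $|f|\le M$ for some rational $M$. By the same convexity argument, it is equivalent to (2.3) with $g=f$ and $Y$ uniform on $\{-M,M\}$. ∎

We can now state the main result.

**Theorem 5.4.** *For a set $K\subset[0,1]^d$ the following statements are equivalent.*

*(a) $K$ is enumerable.*

*(b) $K=K(\mathcal P)$ for a program of class (T).*

*(c) $K=K(\mathcal P)$ for a program of class (S).*

*(d) $K=K(\mathcal P)$ for a program of class (D).*

*(e) $K=K(\mathcal P)$ for some program of the general form of Section 2.*

*The programs in (b), (c), and (d) can be computed from an algorithm that lists the inequalities of $K$.*

*Proof.* Assume (a). Let $\xi$ be uniform on $[0,1]^2$, and take $f$ and $f_0$ from Lemma 5.1. The number $q=\mathrm Ef_0(\xi)$ is a computable rational. The ICC $\mathrm Ef\le q$ holds if and only if $f=f_0$ almost surely. Hence Lemma 5.1 gives (b). Lemma 5.2 gives (c), and Lemma 5.3 gives (d). Each of these statements implies (e), and (e) implies (a) by Theorem 3.1(i). ∎

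**Remark 5.5.** Any two incomparable information sets $S$ and $S'$ can serve in class (T). Choose $i\in S\setminus S'$ and $j\in S'\setminus S$, and let the data depend only on $\xi_i$ and $\xi_j$. Conditioning a feasible policy on $(\xi_i,\xi_j)$ shows that the other observations do not enlarge the first-stage feasible set.

## 6 Nonexistence of Convergent Bounds

One three-dimensional set yields all of our undecidability statements. Fix disjoint recursively enumerable sets $H_0,H_1\subset\{1,2,\dots\}$ that are recursively inseparable [24]. This means that no recursive set contains $H_1$ and is disjoint from $H_0$. In particular, $H_1$ is not recursive.

Put $\delta_r=(r(r+1))^{-2}$, and define the enumerable set $K^*\subset[0,1]^3$ by

$$w_2-\frac{2w_1}{r}+\frac1{r^2}\ \ge\ \begin{cases}\delta_r\,w_3&\text{for }r\in H_0,\\ \delta_r\,(1-w_3)&\text{for }r\in H_1.\end{cases}$$

At $(w_1,w_2)=(1/m,1/m^2)$, with $m$ a positive integer, the left-hand side equals $(1/m-1/r)^2$. It vanishes for $r=m$ and is at least $\delta_r$ otherwise. Therefore

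$$\{w_3:(1/m,1/m^2,w_3)\in K^*\}=\begin{cases}\{0\}&\text{if }m\in H_0,\\ \{1\}&\text{if }m\in H_1,\\ [0,1]&\text{otherwise.}\end{cases}\tag{6.1}$$

**Theorem 6.1.** *The following statements hold in each of the classes (T), (S), and (D).*

*(i) The optimal values of feasible programs are exactly the lower semicomputable real numbers.*

*(ii) There is a feasible program $\mathcal P$ for which every computable sequence of rational upper bounds stays bounded away from $\inf\mathcal P$. For this program and every computable sequence of rationals $\varepsilon_J\to0$, we have $\inf\mathcal P-\inf\mathcal P_J>\varepsilon_J$ for infinitely many $J$.*

*(iii) There is a computable sequence of feasible programs, each with optimal value $0$ or $1$, such that no algorithm determines these values. The programs differ only in the constant terms of their polyhedral functions.*

*(iv) Feasibility is undecidable, even if only such constant terms vary.*

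*Proof.* Optimal values are lower semicomputable by Theorem 3.1(i). Conversely, if $v\in[0,1]$ is lower semicomputable, then $[v,1]$ is enumerable. Realize this interval by Theorem 5.4 and minimize $w$. Adding an integer to the objective covers all remaining lower semicomputable numbers. This proves (i).

For (ii), choose $v$ noncomputable. Computable upper bounds with infimum $v$, together with the lower bounds $\inf\mathcal P_J$, would compute $v$ to any precision. If the second assertion failed, the numbers $\inf\mathcal P_J+\varepsilon_J$ would be such upper bounds from some index onwards.

For (iii), realize $K^*$, substitute $(w_1,w_2)=(1/m,1/m^2)$, and minimize $w_3$. By (6.1), the optimal value is $1$ for $m\in H_1$ and $0$ otherwise. If we also substitute $w_3=0$, the program is feasible exactly when $m\notin H_1$. This proves (iv). ∎

Randomization does not help in (iii) or (iv). Suppose an algorithm uses random bits and is correct with probability at least $2/3$. One can simulate it on all finite bit strings until one answer has collected probability greater than $1/2$, which gives a deterministic algorithm.

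By Theorem 3.1(ii), the program in Theorem 6.1(ii) is not strictly feasible. The next theorem concerns programs whose only constraints are the bounds on $w$ and $x$.

**Theorem 6.2.** *Consider either of the following unconstrained models.*

*(T′) Minimize $\mathrm Ef(w,x_1(\xi_1),x_2(\xi_1),x_3(\xi_2),\xi)$, where $\xi\in\mathbb R^2$ is integrable and has a density that is positive on $[0,1]^2$.*

*(S′) Minimize $\sum_r\rho_\sigma(g_r(w,x(\xi),\xi))$, where $\sigma$ is a strict spectrum and $\xi\in\mathbb R$ is integrable and has a density that is positive on $[-1,1]$.*

*In both models the following statements hold, with polyhedral functions that depend neither on the distribution nor on $\sigma$.*

*(i) Every nonempty enumerable set is the set of optimal first-stage decisions of some program.*

*(ii) There is a computable sequence of solvable programs with $d=1$, differing only in constant terms, such that no algorithm finds for each of them a rational number at distance less than $1/2$ from an optimal first-stage decision.*

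*Proof.* Use the functions of Lemma 5.1 or Lemma 5.2. The objective is bounded below by $\mathrm Ef_0(\xi)$ or by $q$, respectively. This bound is attained with first-stage decision $w$ if and only if $w\in K$. For $K\neq\emptyset$, this proves (i).

For (ii), take $K=K^*$ and substitute $(w_1,w_2)=(1/m,1/m^2)$. The set (6.1) is nonempty, so it is the set of optimal values of $w_3$. An algorithm as in (ii) would return a number below $1/2$ for $m\in H_0$ and a number above $1/2$ for $m\in H_1$. It would thus separate $H_0$ from $H_1$ recursively, which is impossible. ∎

## 7 Example

A small program already shows how an expected cost can impose a refinement equation. Let $\xi_1$ and $\xi_2$ be independent and uniform on $[0,1]$. Two operators choose scalars $x_1(\xi_1)$ and $x_2(\xi_2)$ in $[-1,1]$. With the abbreviation $e=|x_1-x_2/3-\xi_2/8|$, they minimize

$$\mathrm E\Big(\max\{|x_1-x_2|,\,|\xi_1-\xi_2|\}+\max\{e,\,|\xi_1-\xi_2/2|\}+\max\{e,\,|\xi_1-1+\xi_2/2|\}\Big).$$

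The second argument of each maximum has expectation $1/3$. The cost is therefore at least $1$, with equality if and only if the first arguments almost surely do not exceed the second ones.

For the first term, this requires $|x_1(s)-x_2(t)|\le|s-t|$ at all Lebesgue points. Both operators must thus use the same 1-Lipschitz function $F$. The other two terms then require

$$F(t/2)=F(1-t/2)=t/8+F(t)/3\qquad(0\le t\le1).$$

By the contraction principle, the only bounded solution is the Takagi–Landsberg function

$$F(s)=\frac14\sum_{m\ge0}3^{-m}\operatorname{dist}(2^ms,\mathbb Z).$$

This function is $\frac34$-Lipschitz, so it attains cost $1$ and is the unique optimal policy up to null sets. At every odd multiple of $2^{-m-1}$ in $(0,1)$, its right and left derivatives differ by $\frac12(2/3)^m$. The optimal policy of this small linear model thus has a kink at every dyadic rational in $(0,1)$. The constructions of Section 5 replace the factor $1/3$ by matrices, so that the successive scales of the policy carry out a computation.

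## 8 Conclusions

For the programs of Section 2, discretization always gives convergent lower bounds. It gives convergent upper bounds under strict feasibility, and also when all constraints are almost sure. Theorem 5.4 shows that, in general, convergence from below is the only restriction on first-stage feasible sets and optimal values. The full range of possibilities already occurs with one random parameter under spectral risk or dominance constraints. It also occurs with two decision makers and a single ICC. In these classes, strict feasibility cannot be dropped from a convergence theorem by changing the approximation method.

The results have limits. They concern exact feasibility and distance to optimal decisions. They do not prevent one from computing a policy that violates the constraints by at most a prescribed tolerance and costs at most the optimal value plus that tolerance; the proof of Theorem 3.1 provides such a policy. Moreover, the universal programs inherit their size from a universal Diophantine equation, and we have not tried to make them small.

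One case remains open. Our constructions use incomparable information or a continuum of risk levels, and the multistage programs of [16] have neither. For polyhedral data and uniform right-hand sides, Proposition 3.2 settles the two-stage case. We do not know whether, for such data, the optimal value remains computable without strict feasibility when there are more stages.
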